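# A Short Stability Proof for Data-driven Self-triggered MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Sun, Wang, Bullo and Chen showed that a self-triggered model predictive controller built from input-output data renders an unknown linear system practically exponentially stable under measurement noise. This note gives a direct proof of their theorem. Like the original proof, it assumes that the triggering inequality holds at every selected time and that the weights in this inequality dominate the open-loop error gains. The control problem turns out to be always feasible. For a small enough triggering parameter, the inequality itself halves the extended state at each event, up to a noise term, so neither a Lyapunov function nor a terminal controller is needed. The resulting threshold on the parameter is explicit but depends on the noise bound. A second short argument, which uses the two auxiliary conditions of the original design with corrected constants, gives a noise-independent threshold that covers the original range. Neither result asserts that an admissible triggering time always exists.

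*Index terms:* data-driven MPC, self-triggered control, practical stability.

## I. Introduction

The Fundamental Lemma [2] allows recorded trajectories to replace the model in model predictive control (MPC). Closed-loop guarantees for such controllers were established in [3] and extended to general terminal ingredients in [4]. To save transmissions, Liu, Sun, Wang, Bullo and Chen [1] let the predicted trajectory also decide when the next measurement is sent. Their main result, [1, Theorem 1], is practical exponential stability of the resulting loop.

The proof in [1] follows the pattern of [3], [4]. Recursive feasibility is obtained from a terminal feedback. An input-output-to-state stability (IOSS) function [5] is added to the optimal cost, the sum is compared at consecutive events, and two-sided bounds on it are imported from [3]. The shorter robustness analysis in [6] and the recent one in [7] treat periodic updates, and they use the same kind of Lyapunov function. We know of no other proof for the self-triggered scheme.

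The purpose of this note is to show that the triggering inequality makes these steps unnecessary. Its left side dominates the next state, and its right side is a small multiple of the current one. Deducing stability from a contraction of the predicted state is the principle of contractive and flexible-step MPC [8], [9]. The observation here is that the rule of [1] already enforces such a contraction.

The contributions are the following.

- **c1)** The MPC problem is shown to be feasible for every measurement, with an explicit bound on its cost (Lemma 2).
- **c2)** The theorem of [1] is derived from this bound and the prediction error formula (Theorem 1). The triggering inequality is assumed at each selected time, with weights as in Assumption 3. The auxiliary conditions [1, (16), (18)] are not needed.
- **c3)** When those two conditions are also imposed, with corrected constants, a threshold independent of the noise is obtained. It is at least twice the one allowed by the proof in [1] (Theorem 2).

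The proof of Theorem 1 does not rely on Theorem 2. Statement and equation numbers in [1] refer to the July 2022 preprint.

*Notation:* The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^\top Px$. The extreme eigenvalues of $P$ are $\underline\lambda_P$ and $\bar\lambda_P$, and $\dagger$ denotes the pseudo-inverse. The vector $x_{[i,j]}$ stacks $x_i,\dots,x_j$, and $H_k(x)$ is the Hankel matrix of depth $k$.

## II. Preliminaries and Problem Formulation

### A. Networked control systems

The plant and the received measurements are
$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad \zeta_t=y_t+n_t, \tag{1}
$$
where $\|n_t\|\le\bar n$ and $\bar n>0$. As in [1], the setpoint is the origin.

**Assumption 1.** The pair $(A,B)$ is controllable and $(C,A)$ is observable.

Let $\eta$ be the observability index, so that $\Theta:=[C^\top\ (CA)^\top\cdots(CA^{\eta-1})^\top]^\top$ has full column rank. The plant runs from time $-\eta$, and its extended state is
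$$
\xi_t:=\begin{bmatrix}u_{[t-\eta,t-1]}\\ y_{[t-\eta,t-1]}\end{bmatrix}.
$$

Events occur at times $0=t_0<t_1<\cdots$, and this sequence may be finite or infinite. *Practical exponential stability* means the estimate with which [1] concludes:
$$
\|\xi_{t_\ell}\|\le c\,\theta^\ell\|\xi_0\|+\alpha(\bar n)\quad\text{for all }\ell,
$$
for some $c>0$, $\theta\in(0,1)$ and $\alpha\in\mathcal K_\infty$.

### B. Fundamental Lemma

**Assumption 2.** The horizon satisfies $L\ge\eta+1$. A noise-free trajectory $(u^p,y^p)$ of the plant is available for which $H_{L+\eta+n_x}(u^p)$ has full row rank, where $n_x$ is the dimension of $x_t$.

Write $H_u:=H_{L+\eta}(u^p)$, $H_y:=H_{L+\eta}(y^p)$ and $H:=[H_u^\top\ H_y^\top]^\top$. Then $H_u$ has full row rank.

**Lemma 1** (Fundamental Lemma [2]). *Under Assumptions 1 and 2, the range of $H$ is the set of input-output trajectories of the plant of length $L+\eta$.*

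Theorem 1 uses only the elementary half of this lemma, namely that linear combinations of trajectories are trajectories.

## III. Data-driven Self-triggered MPC

### A. Data-driven MPC scheme

At an event $t=t_\ell$, the controller of [1] optimizes over a vector $g$ and sequences $\bar u,\bar y,h$ indexed by $-\eta,\dots,L-1$. Let $\bar\xi_i$ stack $\bar u_{[i-\eta,i-1]}$ and $\bar y_{[i-\eta,i-1]}$. The problem is
$$
\begin{aligned}
J:=\min\ &\sum_{i=0}^{L-1}\big(\|\bar u_i\|_R^2+\|\bar y_i\|_Q^2\big)+\|\bar\xi_L\|_P^2+\lambda_g\bar n\|g\|^2+\frac{\lambda_h}{\bar n}\|h\|^2\\
\text{s.t. }&\bar u=H_ug,\qquad \bar y+h=H_yg,\\
&\bar u_{[-\eta,-1]}=u_{[t-\eta,t-1]},\qquad \bar y_{[-\eta,-1]}=\zeta_{[t-\eta,t-1]},\\
&\|\bar\xi_L\|_P\le\epsilon,\qquad \bar u_i\in\mathbb U\quad(1\le i\le L-1).
\end{aligned}\tag{2}
$$
Here $Q,R,P\succ0$, $\lambda_g,\lambda_h>0$ and $\epsilon\ge0$. The set $\mathbb U$ is convex and contains $0$, as [1, Assumption 4] implies. It is taken closed so that the minimum is attained. Also requiring $\bar u_0\in\mathbb U$ changes nothing below.

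Stars denote an optimizer. The controller selects $\tau=t_{\ell+1}-t_\ell\in\{1,\dots,L-1\}$ and applies $u_{t+i}=\bar u_i^*$ for $0\le i<\tau$. The vector $\bar\xi_0$ is the measured window, so $\|\bar\xi_0-\xi_t\|\le\sqrt\eta\,\bar n$. Define
$$
q:=\min\{\underline\lambda_Q,\underline\lambda_R\},\qquad S:=\sum_{i=0}^{\tau-1}\|\bar\xi_i^*\|^2,
$$
$$
\kappa:=\lambda_g\bar n\|H_u^\dagger\|^2+\frac{\lambda_h}{\bar n}\big(1+\|H_yH_u^\dagger\|^2\big),\qquad M:=\eta\Big(1+\frac\kappa q\Big).
$$

The slack $h$ is unconstrained, which settles feasibility at once. A similar observation is made for another relaxed scheme in [10].

**Lemma 2.** *Under Assumption 2, problem (2) is feasible for every $\bar\xi_0$. Moreover, $J\le\kappa\|\bar\xi_0\|^2$ and $S\le M\|\bar\xi_0\|^2$.*

*Proof.* Extend the measured window by $\bar u_i=0$ and $\bar y_i=0$ for $i\ge0$, and put $g=H_u^\dagger\bar u$ and $h=H_yg-\bar y$. Since $L\ge\eta$, we have $\bar\xi_L=0$, and all constraints hold. Only the last two terms of the cost remain. Because $\|\bar u\|^2+\|\bar y\|^2=\|\bar\xi_0\|^2$, they sum to at most $\kappa\|\bar\xi_0\|^2$.

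Each sample $(\bar u_i^*,\bar y_i^*)$ occurs in at most $\eta$ of the windows that make up $S$. The squared norms of the samples with $i<0$ sum to $\|\bar\xi_0\|^2$, and those with $i\ge0$ sum to at most $J/q$. Hence $S\le\eta(\|\bar\xi_0\|^2+J/q)\le M\|\bar\xi_0\|^2$. ∎

The next identity is standard, see [3, Lemma 2] and [1, Lemma 2]. We include its proof.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and put $d:=n_{[t-\eta,t-1]}+h^*_{[-\eta,-1]}$. Then*
$$
y_{t+i}-\bar y_i^*=h_i^*-CA^{i+\eta}\Theta^\dagger d,\qquad -\eta\le i<\tau. \tag{3}
$$

*Proof.* The pair $(\bar u^*,\bar y^*+h^*)$ is a plant trajectory, and for $i<\tau$ it has the same inputs as the actual one. The outputs therefore differ by a free response: $\bar y_i^*+h_i^*-y_{t+i}=CA^{i+\eta}\delta$ for some $\delta$. For $i<0$ these equations read $d=\Theta\delta$, so $\delta=\Theta^\dagger d$. ∎

### B. Self-triggering mechanism

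The triggering inequality [1, (19)] is
$$
a\|\bar\xi_\tau^*\|^2+bE+\lambda_h\eta\bar n^2+\epsilon^2\le\sigma S, \tag{4}
$$
where
$$
E:=\big(\eta\bar n^2+\|h^*_{[-\eta,-1]}\|^2\big)\sum_{i=0}^{\tau-1}\rho_{i+\eta}^2+\sum_{i=0}^{\tau-1}\|h_i^*\|^2 .
$$
The coefficients $a$ and $b$ in [1] are both at least $2p$, where $p:=\bar\lambda_{P_r}$ for a design matrix $P_r\succ0$. Nothing else about them will be used.

In [1], $\tau$ is the minimum of $L-1$ and of two suprema, taken over the times that satisfy (4) and [1, (18)], respectively. The proof there applies both inequalities at the selected $\tau$. We read the rule in the same way.

**Assumption 3.** There is $\mu\ge1$ such that $\|CA^j\Theta^\dagger\|\le\mu\rho_j$ for $\eta\le j\le L+\eta-2$.

Any positive weights $\rho_j$ qualify. The proof in [1] uses its weights as upper bounds on these gains in deriving [1, (29)], which is the case $\mu=1$. The definition printed in [1, Lemma 2] has its index shifted by $\eta$. Those weights are positive, and so also qualify, unless $A$ is nilpotent.

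**Theorem 1.** *Let Assumptions 1–3 hold, and let*
$$
0<\sigma<\bar\sigma:=\min\Big\{\frac12,\ \frac{p}{8\mu^2M}\Big\}.
$$
*Problem (2) is feasible at every event. If every selected inter-triggering time satisfies (4), then, for every initial state and all $\ell$,*
$$
\|\xi_{t_\ell}\|\le2^{-\ell}\|\xi_0\|+3\sqrt\eta\,\bar n. \tag{5}
$$
*In particular, the closed loop is practically exponentially stable.*

*Proof.* Feasibility is Lemma 2. Fix an event $t=t_\ell$. By (3), for $0\le i<\tau$,
$$
\|y_{t+i}-\bar y_i^*\|\le\|h_i^*\|+\mu\rho_{i+\eta}\big(\sqrt\eta\,\bar n+\|h^*_{[-\eta,-1]}\|\big).
$$
The squares of these errors sum to at most $3\mu^2E$. For $i<0$ the output error is $-n_{t+i}$, and the inputs carry no error. Thus
$$
\|\xi_{t+k}-\bar\xi_k^*\|\le\mu\sqrt{3E}+\sqrt\eta\,\bar n,\qquad 0\le k\le\tau. \tag{6}
$$
Inequality (4) and Lemma 2 give $2p(\|\bar\xi_\tau^*\|^2+E)\le\sigma M\|\bar\xi_0\|^2$. By the Cauchy–Schwarz inequality and the choice of $\bar\sigma$,
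$$
\|\bar\xi_\tau^*\|+\mu\sqrt{3E}\le2\mu\sqrt{\|\bar\xi_\tau^*\|^2+E}\le\tfrac12\|\bar\xi_0\|. \tag{7}
$$
Combining (6), (7) and $\|\bar\xi_0\|\le\|\xi_{t_\ell}\|+\sqrt\eta\,\bar n$ yields
$$
\|\xi_{t_{\ell+1}}\|\le\tfrac12\|\xi_{t_\ell}\|+\tfrac32\sqrt\eta\,\bar n .
$$
Iterating this inequality proves (5). ∎

This completes the proof of [1, Theorem 1], which asserts stability for all $\sigma$ below some threshold $\bar\sigma\in(0,1)$.

**Remark 1** (Between events). For $0\le k<\tau$, Lemma 2, (6) and (7) give
$$
\|\xi_{t_\ell+k}\|\le\big(\sqrt M+\tfrac12\big)\|\bar\xi_0\|+\sqrt\eta\,\bar n .
$$
Since $\tau\le L-1$, the decay is also exponential in real time, with constants that involve $M$.

**Remark 2** (Existence of triggering times). Both [1, Theorem 1] and the results here are conditional on (4). By Lemma 2, (4) forces $\epsilon^2\le\sigma M\|\bar\xi_0\|^2$. Together with (5), this shows that an infinite sequence of events in Theorem 1 requires $\epsilon^2\le2p\eta\bar n^2$. For smaller noise, the rule runs out of admissible times after finitely many events, and the estimates hold up to that point. No fallback is specified in [1], and none is analyzed here.

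### C. A threshold independent of the noise

The bound (5) has absolute constants, but $\bar\sigma$ depends on $\bar n$ through the cost weights $\lambda_g\bar n$ and $\lambda_h/\bar n$. The remaining design conditions of [1] remove this dependence.

The design includes a gain $K_r$ and a set $\Xi_r:=\{\xi:\|\xi\|_{P_r}\le r\}$ that obey [1, Assumption 4]. In particular, whenever $\xi_t\in\Xi_r$ and $u_t=K_r\xi_t$,
$$
u_t\in\mathbb U,\qquad \|\xi_{t+1}\|_{P_r}^2\le\|\xi_t\|_{P_r}^2-\|u_t\|_R^2-\|y_t\|_Q^2. \tag{8}
$$
Conditions [1, (16), (18)] are imposed there to secure two properties.

- **(A)** From any plant state $\xi_t\in\Xi_r$, $L$ steps of the feedback $K_r$ give $\|\xi_{t+L}\|_P\le\epsilon$.
- **(B)** $\xi_{t_\ell}\in\Xi_r$ for all $\ell\ge1$.

To serve this purpose, the two conditions should read
$$
\frac{\bar\lambda_P}{\underline\lambda_{P_r}}\Big(1-\frac{\underline\lambda_{K_r^\top RK_r}}{p}\Big)^Lr^2\le\epsilon^2, \tag{9}
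$$
$$
\big(\sqrt\eta\,\bar n+\|h^*_{[-\eta,-1]}\|\big)\Big(\sum_{j=\tau}^{\tau+\eta-1}\rho_j^2\Big)^{1/2}+\|h^*_{[\tau-\eta,\tau-1]}\|+\|\bar\xi_\tau^*\|\le\frac r{\sqrt p}, \tag{10}
$$
with $\rho_j\ge\|CA^j\Theta^\dagger\|$. The printed versions interchange $P$ and $P_r$ in the first fraction of (9), and have $\rho_j$ and $r/p$ in place of $\rho_j^2$ and $r/\sqrt p$ in (10).

By (8), each feedback step multiplies $\|\xi_t\|_{P_r}^2$ by at most the bracketed factor in (9), so (9) implies (A). By (3), the left side of (10) bounds $\|\xi_{t+\tau}\|$, so (10) at every event implies (B).

**Theorem 2.** *Let Assumptions 1 and 2, (8), (A) and (B) hold. Suppose that every selected inter-triggering time satisfies (4) with $0<\sigma\le q/\eta$. Then, for all $\ell$,*
$$
\|\xi_{t_\ell}\|\le c\,\theta^\ell\|\xi_0\|+c\sqrt{\bar n},\qquad \theta:=\sqrt{\frac{p+q}{2p+q}}<1,
$$
*where $c$ does not depend on $\bar n$, $\sigma$, the initial state, the noise or the triggering times.*

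*Proof.* The letter $c$ denotes constants of the stated kind. If $\bar n>1$, the claim follows from (B), because $\Xi_r$ is bounded. So let $\bar n\le1$, and consider an event $t$ with $\xi_t\in\Xi_r$.

*Part a: Bounding the cost.* As in [1], continue the actual window by $L$ steps of the feedback $K_r$. The resulting trajectory $w$ has norm at most $c$. By Lemma 1, $g=H^\dagger w$ satisfies $Hg=w$. Take $h_i=-n_{t+i}$ for $i<0$ and $h_i=0$ otherwise, with $\bar u=H_ug$ and $\bar y=H_yg-h$. By (8) and (A), this point is feasible, its stage costs sum to at most $p\|\xi_t\|^2$, and its terminal cost is at most $\epsilon^2$. Therefore
$$
J\le p\|\xi_t\|^2+\epsilon^2+c\bar n. \tag{11}
$$
In particular $\|h^*\|^2\le\bar nJ/\lambda_h\le c\bar n$, and (3) gives
$$
\|\xi_{t+\tau}-\bar\xi_\tau^*\|\le c\sqrt{\bar n}. \tag{12}
$$

*Part b: Contraction.* For a window $\xi$ with input-output samples $z_1,\dots,z_\eta$, oldest first, let $W(\xi):=\sum_{j=1}^\eta j\|z_j\|^2$. This weighting is taken from [11, Remark 3]; see also [12, Proposition 1]. Advancing the window lowers every weight by one and gives the new sample weight $\eta$. Summing over $\tau$ steps,
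$$
S+W(\bar\xi_\tau^*)=W(\bar\xi_0)+\eta\sum_{i=0}^{\tau-1}\big(\|\bar u_i^*\|^2+\|\bar y_i^*\|^2\big)\le W(\bar\xi_0)+\frac\eta qJ. \tag{13}
$$
Define the norm $|\xi|^2:=2p\|\xi\|^2+\sigma W(\xi)$. Since $0\le\sigma W(\xi)\le q\|\xi\|^2$, it is equivalent to $\|\cdot\|$ uniformly in $\sigma$, and $p\|\xi\|^2+\sigma W(\xi)\le\theta^2|\xi|^2$. Also $W(\bar\xi_0)\le W(\xi_t)+c\bar n$, because $\xi_t$ is bounded. Applying (4), then (13) with $\sigma\eta/q\le1$, and then (11),
$$
|\bar\xi_\tau^*|^2\le\sigma\big(S+W(\bar\xi_\tau^*)\big)-\epsilon^2\le\sigma W(\bar\xi_0)+J-\epsilon^2\le\theta^2|\xi_t|^2+c\bar n .
$$
With (12), this gives $|\xi_{t+\tau}|\le\theta|\xi_t|+c\sqrt{\bar n}$.

By (B), the last inequality holds at every event after the first. It also holds at the first event if $\xi_0\in\Xi_r$. Otherwise $\|\xi_{t_1}\|_{P_r}\le r<\|\xi_0\|_{P_r}$. In either case, iteration proves the claim. ∎

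**Remark 3** (Comparison of thresholds). The proof in [1] requires $\sigma<\gamma/4$, where $\gamma=q/\max\{c_1,2c_2\}$. The constants $c_1,c_2$ come from a quadratic IOSS function whose increments are at most $-\frac12\|\xi_t\|^2+c_1\|u_t\|^2+c_2\|y_t\|^2$. Sum this bound along a nonzero trajectory that starts and ends at rest, which exists by controllability. Every sample lies in exactly $\eta$ windows, so $\max\{c_1,c_2\}\ge\eta/2$. Hence $\gamma/4\le q/(2\eta)$, and Theorem 2 covers every $\sigma$ admitted by that proof.

## IV. Conclusions

Along any sequence of events that meets the triggering inequality of [1], with weights that dominate the error gains and a sufficiently small $\sigma$, the extended state contracts from one event to the next up to a noise term. The proof needs only one trivial feasible point and the formula for the prediction error. Under the corrected auxiliary conditions, practical exponential stability holds for every $\sigma\le q/\eta$, whatever the noise bound. The choice of a triggering time when the inequality has no solution lies outside both [1] and this note.
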